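\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\tr}{\operatorname{Tr}}
\numberwithin{equation}{section}

\title{A short proof of the large deviation principle for Wishart processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X^\epsilon$ be a Wishart process of fixed size $m$, with noise of order $\epsilon$ and drift $\delta I_m$, $\delta>0$. We give a short proof of Donati-Martin's large deviation principle for its paths on a bounded time interval. The starting point is any fixed non-negative matrix, including $0$. The lower bound comes from one change of probability, which applies directly to every path of finite rate because the local cost decreases in the matrix order. Exponential tightness and the upper bound come from one supermartingale inequality.
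\end{abstract}

\section{Introduction}
Let $\Sy_m$, $\Sy_m^+$ and $\widetilde\Sy_m^+$ be the sets of real symmetric, non-negative and positive definite $m\times m$ matrices. Fix $T>0$, $\delta>0$ and $x\in\Sy_m^+$. We study continuous $\Sy_m^+$-valued solutions of
\begin{equation}\label{sde}
dX^\epsilon_t=\epsilon\big(\sqrt{X^\epsilon_t}\,dB_t+dB'_t\,\sqrt{X^\epsilon_t}\big)+\delta I_m\,dt,\qquad X^\epsilon_0=x,
\end{equation}
where $B$ is an $m\times m$ Brownian matrix and the prime stands for transposition. The process $\epsilon^{-2}X^\epsilon$ is a Wishart process of dimension $\delta/\epsilon^2$, and a weak solution exists as soon as $\delta\geq(m-1)\epsilon^2$ (see \cite{Bru}, \cite{GMM}). Below, $X^\epsilon$ is any weak solution.

We put the uniform topology on the path spaces
\begin{align*}
\Cc&=\{\varphi\in C([0,T];\Sy_m^+):\ \varphi_0=x\},\\
\widetilde\Cc&=\{\varphi\in\Cc:\ \varphi_t\in\widetilde\Sy_m^+\text{ for all }t>0\}.
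\end{align*}
For $a\in\widetilde\Sy_m^+$, the linear map $k\mapsto ak+ka$ is invertible on $\Sy_m$, since $\tr(k(ak+ka))=2\tr(kak)>0$ for $k\neq0$. So for $b\in\Sy_m$ we can define $k=k(a,b)\in\Sy_m$ and $L(a,b)$, both continuous in $(a,b)$, by
\begin{equation}\label{defL}
ak+ka=2b,\qquad L(a,b)=\frac18\tr(kak).
\end{equation}

The following result, for $x=0$ and in the space $\widetilde\Cc$, is the main theorem of Donati-Martin \cite{DM}.

\begin{theo}\label{main}
As $\epsilon\to0$, the laws of $X^\epsilon$ satisfy a large deviation principle (LDP), both in $\Cc$ and in $\widetilde\Cc$, with speed $\epsilon^2$ and good rate function
\begin{equation}\label{rate}
I(\varphi)=\int_0^TL(\varphi_s,\dot\varphi_s-\delta I_m)\,ds
\end{equation}
if $\varphi\in\widetilde\Cc$ is absolutely continuous, and $I(\varphi)=+\infty$ otherwise.
\end{theo}

The case $m=1$ is due to Donati-Martin, Rouault, Yor and Zani \cite{DRYZ}, and \cite{DM} extends their exponential martingale method. There, exponential tightness is derived from the Garsia--Rodemich--Rumsey lemma and the Laplace transform of squared Bessel processes. The lower bound is first proved for regular paths, through the convergence of a tilted diffusion. It is then extended by an approximation in three steps, which uses the scalar theory to control $\varphi_t/t$ near $t=0$.

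The later results on square-root diffusions of Baldi and Caramellino \cite{BC} and of Chiarini and Fischer \cite{CF} concern scalar equations with a positive starting point. The general theorem of \cite{CF} assumes, among other things, uniqueness for the controlled ordinary differential equation. Here this would have to be proved from a point where the coefficient is not Lipschitz.

Our lower bound needs neither a class of regular paths nor a uniqueness statement. We let the process run freely during a time $r$, which lifts it by about $\delta rI_m$, and then give it the drift $\dot\varphi_{t-r}$. While its distance to the intended path is at most $\delta r$, we have $X^\epsilon_t\geq\varphi_{t-r}$ in the matrix order. As $L(a,b)$ is non-increasing in $a$, the cost of this drift is at most $I(\varphi)$, with no error term.

The ingredients have precedents. Delaying a path and shifting it away from the boundary is a device of Shwartz and Weiss \cite{SW} for jump processes with vanishing rates. It is developed by Agazzi, Andreis, Patterson and Renger \cite{AAPR}, who also use monotonicity of the rates in the direction of the shift. Imposing a given drift by a state-dependent change of probability is classical for non-degenerate diffusions \cite[Chap.~5]{FW}. Our point is that, for \eqref{sde}, the two devices together remove the approximation argument. For the upper bound we keep the exponential martingales of \cite{DRYZ} and \cite{DM}. With the usual dyadic chaining they also give tightness. The only results of stochastic analysis that we use are It\^o calculus and Girsanov's theorem for a martingale with bounded bracket \cite{RY}.

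Section 2 deals with exponential tightness and Section 3 with the two bounds. The Appendix checks that $X^\epsilon\in\widetilde\Cc$ a.s.\ for small $\epsilon$, a fact which is part of the setting in \cite{DM}.

\section{Exponential tightness}
We write $\langle A,A_1\rangle=\tr(AA_1')$, $|A|=\langle A,A\rangle^{1/2}$ and $\|\varphi\|=\sup_{t\leq T}|\varphi_t|$. For $a,h\in\Sy_m$ we have $-|a|I_m\leq a\leq|a|I_m$, hence $\tr(hah)\leq|a|\,|h|^2$.

Let $H$ be the space of piecewise $C^1$ functions from $[0,T]$ to $\Sy_m$, with finitely many jumps allowed. For $\varphi\in\Cc$ and $h\in H$, put $\bar\varphi_t=\varphi_t-x-\delta tI_m$ and
$$
\Phi(\varphi;h)=\int_0^T\langle h_s,d\bar\varphi_s\rangle-2\int_0^T\tr(h_s\varphi_sh_s)\,ds.
$$
The first integral is defined by integration by parts on each piece, so $\Phi(\cdot\,;h)$ is continuous on $\Cc$. For $\varphi=X^\epsilon$ it equals the It\^o integral $2\epsilon\int_0^T\langle\sqrt{X^\epsilon_s}\,h_s,dB_s\rangle$, whose bracket is $4\epsilon^2\int_0^T\tr(h_sX^\epsilon_sh_s)\,ds$. Thus $\exp(\epsilon^{-2}\Phi(X^\epsilon;h))$ is the terminal value of a positive local martingale starting from $1$, and its mean is at most $1$. By Markov's inequality,
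\begin{equation}\label{basic}
P\big(\Phi(X^\epsilon;h)\geq R\big)\leq e^{-R/\epsilon^2},\qquad h\in H,\ R\in\R.
\end{equation}

\begin{prop}\label{tight}
For each $R\geq0$ there is a compact set $K_R\subset\Cc$, bounded in every H\"older norm of exponent $\alpha<1/2$, which contains $\{\sup_{h\in H}\Phi(\cdot\,;h)\leq R\}$ and satisfies
$$
P(X^\epsilon\notin K_R)\leq8m^2e^{-R/\epsilon^2},\qquad\epsilon\leq1.
$$
\end{prop}
{\bf Proof:} Let $(E_i)$ be an orthonormal basis of $\Sy_m$; it has at most $m^2$ elements. Put $c=1/(16mT)$. Let $H_n$ consist of the functions $\pm c\,2^{n/2}E_i1_D$, where $D$ is one of the $2^n$ dyadic intervals $(j2^{-n}T,(j+1)2^{-n}T]$ of generation $n$. Define the closed set
$$
K_R=\{\varphi\in\Cc:\ \Phi(\varphi;h)\leq R+n\ \text{ for all }n\geq0,\ h\in H_n\}.
$$
The stated inclusion is clear, and \eqref{basic} gives, for $\epsilon\leq1$,
$$
P(X^\epsilon\notin K_R)\leq\sum_{n\geq0}2^{n+1}m^2e^{-(R+n)/\epsilon^2}\leq8m^2e^{-R/\epsilon^2}.
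$$

Let $\varphi\in K_R$ and let $(s,t]$ be a dyadic interval of generation $n$. For each $i$ we have $c\,2^{n/2}|\langle E_i,\bar\varphi_t-\bar\varphi_s\rangle|\leq R+n+2c^2T\|\varphi\|$, so that
\begin{equation}\label{incr}
|\bar\varphi_t-\bar\varphi_s|\leq2^{-n/2}\Big(\frac mc(R+n)+\frac18\|\varphi\|\Big).
\end{equation}
For a dyadic point $t$, the interval $(0,t]$ is a disjoint union of dyadic intervals of distinct generations. Since $\sum_n2^{-n/2}\leq4$, summing \eqref{incr} gives $\|\varphi\|\leq C+\frac12\|\varphi\|$, with $C$ independent of $\varphi$. Hence $\|\varphi\|\leq2C$ on $K_R$.

Next, an interval with dyadic endpoints and length at most $2^{-N}T$ is a disjoint union of dyadic intervals of generations $n\geq N$, at most two of each. By \eqref{incr} and continuity, $|\varphi_t-\varphi_s|\leq C_1(N+1)2^{-N/2}$ whenever $|t-s|\leq2^{-N}T$, with $C_1$ independent of $N$ and of $\varphi\in K_R$. This gives the H\"older bounds, and $K_R$ is compact by Ascoli's theorem. $\Box$

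\section{Proof of Theorem \ref{main}}
Let $a\in\widetilde\Sy_m^+$, $b,h\in\Sy_m$ and $k=k(a,b)$. By \eqref{defL}, $\langle h,b\rangle=\tr(hak)$, and therefore
$$
\langle h,b\rangle-2\tr(hah)=L(a,b)-2\,\big|\sqrt a\,(h-k/4)\big|^2 .
$$
It follows that
\begin{equation}\label{dual}
L(a,b)=\max_{h\in\Sy_m}\{\langle h,b\rangle-2\tr(hah)\},
\end{equation}
the maximum being attained at $h=k/4$. In particular,
\begin{equation}\label{mono}
a_1\geq a\quad\Longrightarrow\quad L(a_1,b)\leq L(a,b).
\end{equation}

\subsection{The upper bound}
\begin{prop}\label{ident}
For every $\varphi\in\Cc$, $\ I(\varphi)=\sup_{h\in H}\Phi(\varphi;h)$.
\end{prop}
{\bf Proof:} Call $J$ the supremum. By \eqref{dual}, $J\leq I(\varphi)$. For the converse we may assume $J<\infty$.

a) {\it The path $\varphi$ is absolutely continuous.} Consider finitely many disjoint intervals $(s_j,t_j]$, of total length $\ell>0$. On the $j$-th one, let $h$ be a constant of norm $\ell^{-1/2}$ pointing in the direction of $\bar\varphi_{t_j}-\bar\varphi_{s_j}$, and let $h=0$ elsewhere. Then $\Phi(\varphi;h)\leq J$ gives
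$$
\sum_j|\bar\varphi_{t_j}-\bar\varphi_{s_j}|\leq(J+2\|\varphi\|)\sqrt\ell .
$$

b) {\it The path $\varphi$ belongs to $\widetilde\Cc$.} Fix $t\in(0,T]$, a unit vector $v$ and $\eta>0$. Take $h_s=-f(s)\,vv'\,1_{s\leq t}$, where $f(s)=\frac1{2(t-s+\eta)}$. Since $\dot f=2f^2$, the integrals involving $\varphi$ cancel after integration by parts, and
\begin{equation}\label{pos}
\begin{split}
\Phi(\varphi;h)&=f(0)\,v'xv-f(t)\,v'\varphi_tv+\delta\int_0^tf(s)\,ds\\
&\geq\frac\delta2\ln\frac t\eta-\frac{v'\varphi_tv}{2\eta}.
\end{split}
\end{equation}
If $v'\varphi_tv$ were $0$, letting $\eta\to0$ would give $J=\infty$.

c) By a), we have for all $h\in H$
$$
\int_0^T\big\{\langle h_s,\dot\varphi_s-\delta I_m\rangle-2\tr(h_s\varphi_sh_s)\big\}\,ds\leq J.
$$
A bounded measurable $h$ is an a.e.\ limit of uniformly bounded step functions, so the inequality extends to it by dominated convergence. By b), $k_s=k(\varphi_s,\dot\varphi_s-\delta I_m)$ is defined for a.e.\ $s$. Choose $h_s=\frac14k_s1_{|k_s|\leq n}$. The integrand becomes $L(\varphi_s,\dot\varphi_s-\delta I_m)1_{|k_s|\leq n}$, and $n\to\infty$ gives $I(\varphi)\leq J$. $\Box$

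\medskip
Consequently $\{I\leq R\}$ is a closed subset of $K_R$, and $I$ is a good rate function.

Let $F\subset\Cc$ be closed, and let $0\leq R<\inf_FI$ (if the infimum is $0$ there is nothing to prove). By Proposition \ref{ident}, the open sets $\{\Phi(\cdot\,;h)>R\}$, $h\in H$, cover $F$. A finite number $N$ of them cover the compact set $F\cap K_R$. By \eqref{basic} and Proposition \ref{tight}, $P(X^\epsilon\in F)\leq(N+8m^2)e^{-R/\epsilon^2}$ for $\epsilon\leq1$. Hence
\begin{equation}\label{upper}
\limsup_{\epsilon\to0}\epsilon^2\ln P(X^\epsilon\in F)\leq-\inf_FI.
\end{equation}

\subsection{The lower bound}
\begin{prop}\label{low}
Let $O\subset\Cc$ be open and let $\varphi\in O$ satisfy $I(\varphi)<\infty$. Then
$$
\liminf_{\epsilon\to0}\epsilon^2\ln P(X^\epsilon\in O)\geq-I(\varphi).
$$
\end{prop}
{\bf Proof:} For $0<r<T$, consider the delayed path
$$
\psi_t=\varphi_{(t-r)^+}+\delta\,(t\wedge r)\,I_m .
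$$
It tends uniformly to $\varphi$ as $r\to0$, so we can fix $r$ such that $O$ contains the closed ball of $\Cc$ with center $\psi$ and radius $\delta r$. We have $\psi_0=x$ and $\dot\psi_t=\delta I_m+b_t$ a.e., where $b_t=(\dot\varphi_{t-r}-\delta I_m)1_{t>r}$ for a fixed Borel version of $\dot\varphi$. Write $X=X^\epsilon$ and
$$
\tau=\inf\{t:\ |X_t-\psi_t|\geq\delta r\}\wedge T.
$$
Then $\{\tau=T\}\subset\{X\in O\}$, and
\begin{equation}\label{above}
X_t\geq\psi_t-\delta rI_m=\varphi_{t-r}\in\widetilde\Sy_m^+\qquad\text{for }r<t\leq\tau .
\end{equation}
So we can define a predictable process $u$ by $u_t=\frac12\sqrt{X_t}\,k(X_t,b_t)$ for $r<t\leq\tau$, and $u_t=0$ otherwise. By \eqref{defL},
\begin{equation}\label{drift}
\sqrt{X_t}\,u_t+u'_t\sqrt{X_t}=b_t\qquad\text{for all }t\leq\tau,
\end{equation}
and by \eqref{mono} and \eqref{above},
\begin{equation}\label{cost}
\frac12\int_0^T|u_t|^2dt=\int_r^{r\vee\tau}L(X_t,b_t)\,dt\leq\int_r^TL(\varphi_{t-r},b_t)\,dt\leq I(\varphi).
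\end{equation}
This bound is deterministic, so Girsanov's theorem applies. There is a probability $\hat P$, equivalent to $P$, under which $\hat B_t=B_t-\epsilon^{-1}\int_0^tu_s\,ds$ is a Brownian matrix, and
\begin{equation}\label{dens}
\frac{dP}{d\hat P}=\exp\Big(-\frac Z\epsilon-\frac1{2\epsilon^2}\int_0^T|u_t|^2dt\Big),\qquad Z=\int_0^T\langle u_t,d\hat B_t\rangle .
\end{equation}
By \eqref{sde} and \eqref{drift},
$$
X_\tau-\psi_\tau=\epsilon\int_0^\tau\big(\sqrt{X_t}\,d\hat B_t+d\hat B'_t\sqrt{X_t}\big).
$$
On $[0,\tau]$ we have $|X_t|\leq\|\psi\|+\delta r$, so It\^o's isometry gives $\hat E|X_\tau-\psi_\tau|^2\leq C\epsilon^2$, with $C$ independent of $\epsilon$. Since $|X_\tau-\psi_\tau|=\delta r$ on $\{\tau<T\}$, we get $\hat P(\tau<T)\leq1/4$ for small $\epsilon$. Also $\hat E(Z^2)\leq2I(\varphi)$ by \eqref{cost}, so $\hat P(Z>\rho)\leq1/4$ for $\rho=(8I(\varphi)+1)^{1/2}$. By \eqref{cost} and \eqref{dens}, for small $\epsilon$,
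$$
P(X\in O)\geq P(\tau=T,\ Z\leq\rho)\geq\frac12\exp\Big(-\frac\rho\epsilon-\frac{I(\varphi)}{\epsilon^2}\Big).\quad\Box
$$

Together with \eqref{upper}, this proves the LDP in $\Cc$. The open and closed sets of $\widetilde\Cc$ are the intersections with $\widetilde\Cc$ of those of $\Cc$. Taking this intersection does not change the infimum of $I$, which is infinite off $\widetilde\Cc$. For small $\epsilon$ it does not change the probability either, since $X^\epsilon\in\widetilde\Cc$ a.s.\ (see the Appendix). Finally, the compact sets $\{I\leq R\}$ lie in $\widetilde\Cc$. So the LDP holds in $\widetilde\Cc$ with the same good rate function, and Theorem \ref{main} is proved. $\Box$

\medskip\noindent
{\bf Remark:} The argument of \cite{DM} is carried out in the H\"older topology of exponent $\alpha<1/2$, and the LDP in that topology follows here too. The $\alpha$-H\"older paths carry the laws and include $\{I<\infty\}$, so the LDP restricts to them as above. By Proposition \ref{tight}, each $K_R$ is compact for the $\alpha$-H\"older norm. It remains to recall that an exponentially tight family which satisfies a LDP for a coarser Hausdorff topology also satisfies it for the given one \cite[Cor.~4.2.6]{DZ}.

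\section{Appendix}
{\bf On the positivity of $X^\epsilon$.} We show that $X^\epsilon\in\widetilde\Cc$ a.s.\ when $\epsilon\leq1$ and $p:=\delta/(2\epsilon^2)>m+2$. This condition is not sharp (compare \cite{Bru}), but it holds for all small $\epsilon$.

Inequality \eqref{pos} is valid for every $\varphi\in\Cc$. With \eqref{basic}, it gives for $t\in(0,T]$, $\eta>0$ and any unit vector $v$,
$$
P(v'X^\epsilon_tv\leq\eta)\leq e^{1/(2\epsilon^2)}(\eta/t)^p .
$$
Fix $t_0\in(0,T)$ and $R\geq0$. Uniformly over $\varphi\in K_R$, the function $(t,v)\mapsto v'\varphi_tv$ is $\frac13$-H\"older in $t$ and Lipschitz in $v$ on the unit sphere. Hence, as $\eta\to0$, there is a grid of $O(\eta^{-3}\eta^{-(m-1)})$ pairs $(t,v)$ with $t\geq t_0$ such that any $\varphi\in K_R$ which is singular somewhere in $[t_0,T]$ satisfies $v'\varphi_tv\leq\eta$ at some point of the grid. Therefore
$$
P\big(X^\epsilon\in K_R,\ \det X^\epsilon_t=0\text{ for some }t\in[t_0,T]\big)=O(\eta^{p-m-2}).
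$$
Letting $\eta\to0$ shows that this probability is $0$. We conclude by letting $R\to\infty$, using Proposition \ref{tight}, and then $t_0\to0$. $\Box$

\end{document}
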